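# Time-Varying Shortest Path Problems over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Kloks, and Wong showed how to find a cheapest path with deadline $T$ in a time-varying network, under arbitrary, zero, or bounded waiting. Their running times, and the later improvements of them, are at least proportional to $T$. We remove this factor for networks given by $K$ periods, in each of which the transit times are constant and the costs are polynomials of degree at most $D$ in the departure time. Let $n$ be the number of vertices, let $B$ be one plus the sum of the largest transit time and the largest finite waiting bound, and let $T$ and all coefficients have at most $\ell$ bits. We solve all three variants exactly, zero transit times included, in time $K\,(nB(D+1))^{O(\log (nB))}\ell^{O(1)}$. As in the original algorithms, paths may revisit vertices. For linear costs, the time is polynomial in $n$, $B$, $K$, and $\ell$ if waiting is arbitrary or if the slopes are polynomially bounded integers. Under the exponential time hypothesis, the exponent of the general bound cannot be lowered to $o(\log n)$, even for unit transit times, zero waiting, and linear costs.

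## 1. INTRODUCTION

In a time-varying network, the time and the cost of crossing an arc depend on the moment at which the arc is entered. Cai, Kloks, and Wong [3] asked for a cheapest path that meets a deadline $T$. They treated three rules for waiting at the vertices: arbitrary waiting (TCSP-AWT), zero waiting (TCSP-ZWT), and waiting up to a bound that depends on the vertex (TCSP-CWT). For $n$ vertices, $m$ arcs, and nonnegative transit times, their Theorem 4 gives time $O(T(m+n\log n))$ for the first two problems and $O(T(m+n\log n+n\log T))$ for the third.

Subsequent work has reduced the effort per unit of time. Dean [7] accelerated the treatment of waiting. Brunelli and Viennot [2] obtained a running time linear in the size of the time-expanded network when no cycle has zero transit time. When there are such cycles, recent static algorithms [8, 11] can replace Dijkstra's algorithm on sparse graphs. All these bounds retain the factor $T$. This is natural if the data form a table with $mT$ entries, and we claim no improvement for such input. Often, however, a tariff is a formula that remains valid for a whole season. Then $T$ can be exponential in the size of the input.

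In this article, we suppose that the horizon consists of $K$ periods. Within a period, every transit time is constant and every cost is a polynomial of degree at most $D$. With $B$ and $\ell$ as in the abstract, our main result (Theorem 3) solves all three problems in time

$$K\,\bigl(nB(D+1)\bigr)^{O(\log (nB))}\,\ell^{O(1)}.$$

For a given number of periods, the deadline enters only through its number of bits. If $B$ and $D$ are polynomial in $n$, an exponential running time thus becomes quasi-polynomial. For linear costs, we also obtain bounds polynomial in $n$, $B$, $K$, and $\ell$ when waiting is arbitrary (Theorem 1) or the slopes are small integers (Corollary 1). Under standard complexity hypotheses, the quasi-polynomial factor is necessary in general (Theorem 4).

Two lines of earlier work are closest to ours. The first concerns costs that do not vary. Here repeated min-plus squaring is a well-known way to cross a long period, and long optimal walks are described by the cyclicity and turnpike theorems of max-plus algebra [1, 6]. Extensions to varying matrices need additional structural assumptions [15].

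The second concerns parametric shortest paths. With weights linear in a parameter, the shortest path can change $n^{\Theta(\log n)}$ times. The upper bound is due to Gusfield [12], and the lower bound to Carstensen [4] (see also [17]). Gajjar and Radhakrishnan [10] extended the upper bound to polynomial weights, and Foschini, Hershberger, and Suri [9] proved corresponding bounds for earliest arrival paths. These results concern paths with fewer than $n$ arcs. Under restricted waiting, an optimal path may have $T$ arcs and may pass from one cycle to another as the costs drift. We know of no earlier exact algorithm for TCSP-ZWT with piecewise linear costs that is subexponential in the input size, even for unit transit times.

Our main step is to show that long optimal walks are periodic for as long as the short optimal walks do not change. Its proof uses the counting argument of Morse and Hedlund [16] for words with few factors. Gusfield's halving argument then bounds how often the short walks change.

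Section 2 fixes the model. Section 3 treats arbitrary waiting with linear costs. Section 4 develops the algorithm for zero waiting and unit transit times, and Section 5 extends it to all three problems with nonnegative transit times. Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices, $m$ arcs, no loops or parallel arcs, and a source $s$. For each integer $u\in[0,T]$, an arc $e=(x,y)$ has an integer transit time $b(e,u)\ge0$ and a cost $c(e,u)\ge0$. These are also written $b(x,y,u)$ and $c(x,y,u)$. As in [3], cost is called *length* from now on. Each vertex $x$ has a waiting bound $\mathcal U_x\in\{0,1,\dots\}\cup\{\infty\}$. Bounds of $T$ or more are replaced by $\infty$.

**Definition 1.** *A* feasible path *is a sequence $(s=x_1,\dots,x_r)$ of vertices joined by arcs, with integer departure times $u_1,\dots,u_{r-1}$, whose arrival times*

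$$a_1=0,\qquad a_{i+1}=u_i+b(x_i,x_{i+1},u_i)$$

*satisfy $0\le u_i-a_i\le\mathcal U_{x_i}$ for $i<r$ and $a_r\le T$. Its length is $\sum_{i<r}c(x_i,x_{i+1},u_i)$. We write $d^*(y)$ for the least length of a feasible path ending at $y$, or $\infty$ if there is none.*

TCSP-CWT asks for $d^*(y)$ for all $y$. TCSP-AWT and TCSP-ZWT are the cases $\mathcal U_x\equiv\infty$ and $\mathcal U_x\equiv0$. Vertices may repeat, as they may in the recursions of [3]. Forbidding repetitions under bounded waiting gives a different problem, which is NP-hard even for tabulated data [5].

**Definition 2.** *The network has $K$* periods of degree $D$ *if $\{0,\dots,T\}$ is divided into $K$ intervals, on each of which every $b(e,\cdot)$ is constant and every $c(e,\cdot)$ is a polynomial of degree at most $D$ with integer coefficients.*

The input lists these intervals, constants, and coefficients. Rational coefficients can be scaled to integers beforehand. We let $\ell$ bound the number of bits of $T$ and of each coefficient, and put

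$$B=1+\max_{e,u}b(e,u)+\max\{\mathcal U_x:\mathcal U_x<\infty\},$$

where an empty maximum is zero. Since an optimal path may be very long, it is reported in *compressed form*, in which a repeated closed route is written once, together with its number of repetitions.

**Remark 1.** Neither maximum in $B$ can be ignored. With large transit times, the problem contains the NP-hard static constrained shortest path problem (see [3]).

Large finite waiting bounds encode Subset Sum, even when all transit times are zero. Given positive integers $z_1,\dots,z_k$ and a target $T$, form a chain of $k$ two-way choices. In the $i$th choice, one branch has length $z_i$ and contains a vertex with waiting bound $z_i$. The other branch is free, and all other waiting bounds are zero. A final arc has length $T+1$ before time $T$ and length $0$ at time $T$. The optimum is at most $T$ exactly when some subset sums to $T$.

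## 3. ARBITRARY WAITING TIMES

We begin with TCSP-AWT for $D\le1$, where most of the horizon can simply be discarded. Higher degrees are covered in Section 5. The shifting argument below is standard for piecewise linear data; compare [9, 13].

**Definition 3.** *A* mark *is the first or last time of a period. Let $X$ be the set of integers in $[0,T]$ within distance $nB$ of a mark.*

**Lemma 1.** *In TCSP-AWT with $D\le1$, if $d^*(y)$ is finite, then it is attained by a path whose departure and arrival times all lie in $X$.*

*Proof.* Among the shortest feasible paths to $y$, choose one with the fewest arcs and, subject to this, the least sum of departure times. It repeats no vertex, since a closed portion could be replaced by waiting. Divide it into *blocks*, the maximal sequences of arcs traversed without intermediate waiting. Each block lasts less than $nB$.

Suppose that no departure or arrival time of some block is a mark. Because $0$ and $T$ are marks, the block is preceded by a positive wait, and it is either followed by a positive wait or ends the path before $T$. It can therefore be shifted by one unit in either direction. Every departure stays in its period, so the transit times are unchanged and the two shifts change the length by opposite amounts. By optimality, both amounts are zero. The earlier shift then contradicts the choice of the path.

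Thus every block contains a mark among its times, and all its times lie in $X$. ■

The proof also places each block inside one run of consecutive integers of $X$. Build the time-expanded network on $V\times X$, keeping the arc traversals that begin and end in the same run. Join the copies of each vertex at successive elements of $X$ by free waiting arcs. Process the layers in increasing order, using Dijkstra's algorithm for the arcs of zero transit time as in [3]. Since $|X|=O(\min\{T,KnB\})$, we obtain

**Theorem 1.** *TCSP-AWT with nonnegative transit times and $K$ periods of degree at most one can be solved with $O(\min\{T,KnB\}\,(m+n\log n))$ arithmetic operations.*

## 4. ZERO WAITING TIMES

Lemma 1 fails when waiting is forbidden. For example, let $T$ be large and odd, and let all transit times be one. Take two cycles $(s,f,s)$ and $(s,g,s)$ with $c(s,f,u)=u$, $c(s,g,u)=T-u$, and free return arcs. Add an arc $(s,y)$ of length $T^2$ before time $T-1$ and length $0$ from then on. The shortest path to $y$ has $T$ arcs. It circles through $f$ until about time $T/2$ and through $g$ afterward, so its only switch of cycles is far from every mark.

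We first handle such behavior for unit transit times. For use in Section 5, we allow loops and lengths of either sign.

**Definition 4.** *A* unit network *has $N\ge2$ linearly ordered states, some of them initial, and steps $\tau=0,\dots,T'-1$ divided into $K$ periods. Within a period, the length $f_{pq}(\tau)$ of going from $p$ to $q$ in step $\tau$ is either identically $\infty$ or an integer polynomial of degree at most $D$. A walk uses one arc of finite length in each step. Let $d(q,\tau)$ be the least length of a walk from an initial state at time $0$ to $q$ at time $\tau$.*

We call one application, for all $q$, of

$$d(q,\tau+1)=\min_p\{d(p,\tau)+f_{pq}(\tau)\} \tag{1}$$

an *ordinary step*.

Fix a period, consisting of the steps $\alpha\le\tau<\beta$. Our task is to obtain $d(\cdot,\beta)$ from $d(\cdot,\alpha)$. In the following definitions, the polynomials of this period are used for all integers $\tau$. A walk $P=(v_0,\dots,v_h)$ started at $\tau$ has length

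$$F_P(\tau)=\sum_{j=0}^{h-1}f_{v_jv_{j+1}}(\tau+j),$$

which is again an integer polynomial of degree at most $D$.

**Definition 5.** *Let $P\ne P'$ have the same ends and the same number of steps. Then $P$* precedes *$P'$ at $\tau$ if $F_P(\tau)<F_{P'}(\tau)$, or if these lengths are equal and $P$ has the smaller state at the last position where the walks differ. The first $h$-step walk from $p$ to $q$ in this order is called* canonical *and is denoted by $W(p,q,h,\tau)$.*

Whether $W(p,q,h,\tau)$ exists does not depend on $\tau$. Triples $(p,q,h)$ for which it does not exist are ignored.

**Lemma 2.** *If $(v_0,\dots,v_h)=W(v_0,v_h,h,\tau)$ and $0\le i\le j\le h$, then $(v_i,\dots,v_j)=W(v_i,v_j,j-i,\tau+i)$.*

*Proof.* Otherwise, substitute the canonical walk for this portion. Either the total length decreases, or it stays the same and the last altered position receives a smaller state. In both cases, the new walk precedes the given one. ■

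Put $H=N^2$.

**Definition 6.** *An integer $\tau$ is a* change point *if $W(p,q,h,\tau)\ne W(p,q,h,\tau+1)$ for some $p,q$ and some $h\le H$. An integer interval $[a,z]$ is* stable *if there is no change point $\tau$ with $a\le\tau<z$.*

Stability refers only to walks of at most $H$ steps. The next lemma shows that it also controls much longer walks.

**Lemma 3.** *Let $[a,z]$ be stable, with $z\ge a+2H$. Let $(v_a,\dots,v_{z+H})$ be a canonical walk started at $a$, and put $q=v_{a+H}$. Then there is a $g\in\{1,\dots,H\}$ such that*

$$v_{j+g}=v_j\quad\text{for } a+H\le j\le z-g,$$

*and $(v_{a+H},\dots,v_{a+H+g})=W(q,q,g,a)$.*

*Proof.* For $0\le h\le H$, let

$$S_h=\{(v_j,\dots,v_{j+h}):a\le j\le z\}.$$

By Lemma 2 and stability, $(v_j,\dots,v_{j+h})=W(v_j,v_{j+h},h,a)$. A member of $S_h$ is therefore determined by its two ends, and $|S_h|\le N^2=H$. Deleting the last state maps $S_{h+1}$ onto $S_h$, so

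$$1\le|S_0|\le|S_1|\le\dots\le|S_H|\le H.$$

Hence $|S_h|=|S_{h+1}|$ for some $h<H$, and for this $h$ the deletion map is a bijection.

Write $\sigma_j=(v_j,\dots,v_{j+h})$. If $i,j\in[a,z]$ and $\sigma_i=\sigma_j$, the bijection gives $v_{i+h+1}=v_{j+h+1}$, and thus $\sigma_{i+1}=\sigma_{j+1}$. Two of the $H+1$ sequences $\sigma_a,\dots,\sigma_{a+H}$ coincide, say $\sigma_i=\sigma_{i+g}$ with $a\le i<i+g\le a+H$. By induction, $\sigma_j=\sigma_{j+g}$ for $i\le j\le z-g$. This proves the first assertion.

Since $a+H\le z-g$, the portion from time $a+H$ to time $a+H+g$ is closed. Lemma 2 and stability identify it as $W(q,q,g,a)$. ■

This lets us jump over a stable interval. For each state $q$ and each $g\in\{1,\dots,H\}$ for which $W(q,q,g,a)$ exists, let $J(q,g)$ be the walk of $z-a-H$ steps that starts at $q$ and follows this closed walk repeatedly. Its last round may be incomplete. Define

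$$\tilde d(v)=\min\bigl\{d(q,a+H)+F_{J(q,g)}(a+H):J(q,g)\text{ ends at }v\bigr\}. \tag{2}$$

The value $\tilde d(v)$ may exceed $d(v,z)$, but the discrepancy disappears after $H$ more steps.

**Lemma 4.** *Let $[a,z]$ be stable, with $\alpha\le a$ and $a+2H\le z\le\beta-H$. If $H$ ordinary steps are performed with $\tilde d$ in place of $d(\cdot,z)$, the result is exactly $d(\cdot,z+H)$.*

*Proof.* Every finite value computed is the length of an actual walk, so no value is too small.

Conversely, take a walk attaining $d(v,z+H)$, and replace its portion from time $a$ onward by the canonical walk with the same ends. The walk remains optimal. By Lemma 3, its portion between times $a+H$ and $z$ is some $J(q,g)$. Its length up to time $a+H$ is at least $d(q,a+H)$. Its length up to time $z$ is therefore at least $\tilde d(v_z)$, where $v_z$ is its state at that time. Its last $H$ arcs are among those examined by (1). Hence the value computed for $v$ is at most $d(v,z+H)$. ■

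It remains to count the change points and to find them. Two simple observations are used for both purposes.

First, $P$ precedes $P'$ at $\tau$ exactly when $\varphi(\tau)<0$. Here $\varphi=F_P-F_{P'}-1$ if ties favor $P$, and $\varphi=F_P-F_{P'}$ otherwise.

Second, if $\varphi$ is an integer polynomial of degree at most $D$, then the truth value of $\varphi(\tau)<0$ changes at most $D$ times along the integers. Indeed, each change gives a distinct root of the nonzero polynomial $\varphi+\frac12$.

The count follows the halving argument of [12, 10].

**Lemma 5.** *A period has at most $N^4\bigl((D+1)N^3\bigr)^{\lceil\log_2H\rceil}$ change points.*

*Proof.* Let $r(h)$ be the largest number of maximal integer intervals on which $W(p,q,h',\cdot)$ is constant, over all $p,q$ and $h'\le h$. Then $r(1)=1$.

Given $h'\le2h$, write $h'=h_1+h_2$ with $0\le h_1,h_2\le h$. By Lemma 2, $W(p,q,h',\tau)$ is the first of the at most $N$ concatenations

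$$W(p,v,h_1,\tau)\;W(v,q,h_2,\tau+h_1).$$

The integers split into at most $2Nr(h)$ intervals on which all these candidates are fixed. On each interval, any two candidates exchange their order at most $D$ times. Thus

$$r(2h)\le2N\Bigl(1+D\tbinom N2\Bigr)r(h)\le(D+1)N^3\,r(h).$$

Iterate this inequality, and sum over the $N^4$ triples $(p,q,h)$ with $1\le h\le H$. ■

**Lemma 6.** *Given integers $a\le z_0$, one can compute all $W(p,q,h,a)$ with $h\le H$, and the largest $z\le z_0$ for which $[a,z]$ is stable, in time polynomial in $N$, $D$, and the bit lengths of $a$, $z_0$, and the coefficients.*

*Proof.* Compute the table of canonical walks at $a$ by increasing $h$. By Lemma 2, $W(p,q,h,a)$ is the first of the at most $N$ candidates obtained by appending $q$ to some $W(p,v,h-1,a)$.

The table at $\tau$ equals the table at $a$ if and only if each winner at $a$ still precedes its rival candidates at $\tau$. Necessity is clear, and sufficiency follows by induction on $h$. This gives at most $N^3H$ conditions $\varphi(\tau)<0$. We need the first integer in $[a,z_0]$, if any, at which one of them fails.

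For each $\varphi$, we partition $[a,z_0]$ into maximal intervals on which the truth value of $\varphi<0$ is constant. This is trivial for a constant polynomial. Otherwise, first solve the same problem for $\Delta\varphi(\tau)=\varphi(\tau+1)-\varphi(\tau)$, which has smaller degree. On the integers of each resulting interval, $\varphi$ is monotone, so one binary search finds its possible change of truth value. Then merge adjacent intervals with the same truth value.

There are at most $D$ nontrivial levels of recursion, and at most $D+1$ intervals remain after each. The time bound follows. ■

The complete procedure is shown in Figure 1.

> *Algorithm JUMP*
> **begin**
> **Initialize** $d(q,0):=0$ for initial states and $d(q,0):=\infty$ otherwise
> **For** each period $[\alpha,\beta)$, in order, **do**
> &emsp;$a:=\alpha$
> &emsp;**While** $a+H\le\beta$ **do**
> &emsp;&emsp;Find the largest $z\le\beta-H$ such that $[a,z]$ is stable
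> &emsp;&emsp;**If** $z<a+2H$ **then** take ordinary steps from $a$ to $z+H$
> &emsp;&emsp;**else**
> &emsp;&emsp;&emsp;Take ordinary steps from $a$ to $a+H$
> &emsp;&emsp;&emsp;Compute $\tilde d$ by (2)
> &emsp;&emsp;&emsp;Starting from $\tilde d$, take ordinary steps from $z$ to $z+H$
> &emsp;&emsp;$a:=z+H$
> &emsp;Take ordinary steps from $a$ to $\beta$
> **end.**

**Fig. 1.** Algorithm JUMP.

**Theorem 2.** *Consider a unit network with $N$ states and $K$ periods of degree $D$, in which $T'$ and the coefficients have at most $\ell'$ bits. Let $Z$ be the total number of change points that lie in their own periods. Then all values $d(q,T')$, and optimal walks in compressed form, can be computed in time*

$$(K+Z)\,\bigl(N(D+1)\ell'\bigr)^{O(1)}.$$

*Moreover, $Z\le K\,(N(D+1))^{O(\log N)}$.*

*Proof.* By (1) and Lemma 4, the labels at time $a$ are exact whenever the while condition is tested. This proves correctness.

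Within a period, the values of $z$ strictly increase. If $z<\beta-H$, then $z$ is a change point. If $z=\beta-H$, the loop ends. There are thus at most $K+Z$ iterations in all. Each uses Lemma 6, at most $3H$ ordinary steps, and at most $NH$ terms of (2). Fewer than $H$ further steps finish each period.

To evaluate a term of (2), let $C=W(q,q,g,a)$ and $k=\lfloor(z-a-H)/g\rfloor$. Put $\psi(j)=F_C(a+H+jg)$, a polynomial of degree at most $D$. The complete rounds have total length

$$\sum_{j=0}^{k-1}\psi(j)=\sum_{i=0}^{D}\binom{k}{i+1}\Delta^i\psi(0),$$

and fewer than $H$ arcs remain to be added. All integers that occur have $O((D+1)(\ell'+\log N))$ bits. Hence each iteration takes polynomial time.

Record the minimizing state in each ordinary step and the minimizing pair $(q,g)$ in each jump. Backtracking then gives a compressed optimal walk. The bound on $Z$ is Lemma 5. ■

## 5. BOUNDED WAITING TIMES AND GENERAL TRANSIT TIMES

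We now express the general problem as a unit network. Finite and infinite waiting bounds may be mixed, and transit times may be zero. Put $I_x=\{0,\dots,\mathcal U_x\}$ if $\mathcal U_x$ is finite, and $I_x=\{0\}$ otherwise.

**Definition 7.** *A* position *is a pair $(x,j)$ with $x\in V$ and $j\in\{0,\dots,B-1\}\cup\{*\}$. For an integer $j$, it means that the traveler will be ready at $x$ after $j$ more time units. The position $(x,*)$ means that the path has ended at $x$.*

At time $t$, three kinds of *moves* are available:

1. Go from $(x,0)$ to $(y,\,b(x,y,t)+w)$, where $(x,y)\in E$ and $w\in I_y$, with length $c(x,y,t)$.
2. Go from $(x,0)$ to $(x,*)$, with length zero.
3. Keep the current position, with length zero.

A *tick* has length zero. It takes $(x,j)$ to $(x,j-1)$ for $j\ge1$ and leaves $(x,*)$ unchanged. At $(x,0)$, a tick is permitted only if $\mathcal U_x=\infty$, and it then leaves the position unchanged.

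Each time $t=0,\dots,T$ is represented by $n$ moves followed by one tick. A state consists of a position and a counter $i\in\{0,\dots,n\}$. Moves are made when $i<n$ and increase the counter by one. The tick is made when $i=n$ and resets the counter to zero. Thus

$$N=n(n+1)(B+1),\qquad T'=(n+1)(T+1).$$

The initial states have counter $0$ and position $(s,w)$ with $w\in I_s$.

**Lemma 7.** *The least length of a $T'$-step walk from an initial state to position $(y,*)$ is $d^*(y)$.*

*Proof.* Consider the moves of type 1 in such a walk. They form a path in $G$ of the same length. At a vertex $x$ with a finite bound, the wait is the value $w\in I_x$ chosen on entry or at the start. The move of type 2 occurs at $y$ no later than time $T$. The path is therefore feasible.

Conversely, take a shortest feasible path to $y$ with the fewest arcs, and put $u_r=a_r$. The pairs $(x_i,u_i)$ are distinct, since the portion between two equal pairs could be deleted without losing feasibility or increasing the length. Hence, for each $t$, at most $n$ indices satisfy $u_i=t$.

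Represent each index $i<r$ by a move of type 1, and the index $r$ by a move of type 2. Waits at vertices with finite bounds are encoded by $w$, and other waits by ticks at $(x,0)$. Fill the unused moves with type 3. This gives a walk of length $d^*(y)$. ■

**Theorem 3.** *Let the network have nonnegative transit times and $K$ periods of degree $D$. Then TCSP-AWT, TCSP-ZWT, and TCSP-CWT can be solved exactly, with optimal paths in compressed form, in deterministic time*

$$K\,\bigl(nB(D+1)\bigr)^{O(\log (nB))}\,\ell^{O(1)}.$$

*Proof.* A move with counter $i$ at time $t$ occurs in step $\tau=(n+1)t+i$. Multiply all lengths by $(n+1)^D$. Within a period, a move of type 1 then has length

$$(n+1)^D\,c\Bigl(x,y,\frac{\tau-i}{n+1}\Bigr). \tag{3}$$

This is an integer polynomial in $\tau$ of degree at most $D$, whose coefficients have $O((D+1)(\ell+\log n))$ bits. We use it for every step of the period. Its values at steps $\tau\not\equiv i\pmod{n+1}$ do not affect walks from initial states.

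The available transitions are fixed within a period, and at most one joins any ordered pair of states. We have thus obtained a unit network with $K$ periods and $N=O(n^2B)$. Apply Theorem 2 and Lemma 7. A repeated closed walk of this network represents a repeated route in $G$ with fixed waits, or an uninterrupted stay at one vertex. ■

The only superpolynomial factor is the number of change points, and the algorithm pays only for those that occur. Here is a case in which they are few.

**Corollary 1.** *Suppose that $D=1$ and that, in each period, the slopes of the lengths belong to $\{-S\sigma,\dots,-\sigma,0,\sigma,\dots,S\sigma\}$ for some $\sigma>0$. Then all three problems can be solved in time $K(S+1)(nB\ell)^{O(1)}$.*

*Proof.* Formula (3) preserves slopes when $D=1$. For fixed $p,q$ and $h\le H$, the functions $F_P$ therefore have at most $2HS+1$ different slopes. Walks of equal slope never exchange their order, so at most one of each slope is ever canonical.

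Any two walks exchange their order at most once, so each walk is canonical on a single interval. It follows that $Z\le 2KN^4HS$, and Theorem 2 applies. ■

## 6. LOWER BOUNDS

We use two hypotheses that go back to Impagliazzo and Paturi [14]. The exponential time hypothesis (ETH) implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Its strong form (SETH) states that, for every $\varepsilon>0$, there is a $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

We first build a graph whose weights depend on a parameter $\lambda$. Its recursion with three copies follows the constructions of Carstensen [4] and Mulmuley and Shah [17], as presented in [10]. We choose the weights so that the intended paths evaluate to exact squares.

Fix $k\ge1$ and put

$$M=2^k,\qquad R=kM,\qquad Q=32R,\qquad \rho_i=Q^{k-i}\quad(0\le i\le k).$$

**Definition 8.** *For an integer $\gamma$, the layered graph $A_i(\gamma)$ has rows $0,\dots,R$ in every layer. The graph $A_0(\gamma)$ has one arc from row $v$ to row $v$, for each $v$, of weight $\gamma v\lambda+2\lambda^2$. For $1\le i\le k$, write $\omega=3^i$ and $\rho=\rho_i$. Then $A_i(\gamma)$ consists of the following five parts in series:*

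1. *$A_{i-1}(\gamma+2\omega\rho)$;*
2. *arcs $v\to v+r$ of weight $\omega\rho^2r^2-\gamma\rho vr$;*
3. *$A_{i-1}(-4\omega\rho)$;*
4. *arcs $v\to v-r$ of weight $\omega\rho^2r^2$;*
5. *$A_{i-1}(2\omega\rho)$.*

*In parts 2 and 4, $r$ ranges over $0,\dots,M-1$, provided that both rows exist. These arcs have* level *$i$ and* digit *$r$.*

A path through $A_i(\gamma)$ is *coherent* if, for each $j\le i$, all its arcs of level $j$ have the same digit $r_j$. Its *value* is then $\mu=\sum_{j=1}^i r_j\rho_j$. Different digit sequences have values at least $\rho_i$ apart. Every digit sequence is realized by a coherent path from row $0$, because the rows it requires are sums of subsets of its digits and so do not exceed $R$.

**Lemma 8.** *Suppose that $|\gamma|R\le3^i\rho_i/2$. Let $P$ be a path through $A_i(\gamma)$ that starts in row $v$.*

*(a) If $P$ is coherent with value $\mu$, then it ends in row $v$ and has weight*
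$$\gamma v(\lambda-\mu)+2\cdot3^i(\lambda-\mu)^2.$$

*(b) Otherwise, its weight is at least $3^i\rho_i^2/8$ for every real $\lambda$.*

*Proof.* For $i=0$, every path is coherent with value zero, and (a) is the definition. Let $i\ge1$, with $\omega=3^i$ and $\rho=\rho_i$. The parameters $\gamma_1,\gamma_2,\gamma_3$ of the three copies have absolute value at most $4\omega\rho$. Since $4\omega\rho R\le(\omega/3)Q\rho/2$, the induction hypothesis applies to them. Let $P_1,P_2,P_3$ be the portions of $P$ in these copies, and let $r,r'$ be its two digits of level $i$.

Suppose first that $P_1,P_2,P_3$ are coherent with a common value $\mu'$. They start in rows $v$, $v+r$, and $v+r-r'$. With $\delta=\lambda-\mu'$, the weight of $P$ is

$$\gamma v\delta-2\omega\rho(r+r')\delta+2\omega\delta^2+\omega\rho^2(r^2+r'^2)-\gamma\rho vr.$$

Setting $\xi=\delta-r\rho$ and $\xi'=\delta-r'\rho$, we can write this as

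$$\gamma v\xi+\omega\xi^2+\omega\xi'^2. \tag{4}$$

If $r=r'$, this proves (a). If $r\ne r'$, then $|\xi-\xi'|\ge\rho$, and so $\xi^2+\xi'^2\ge\rho^2/2$. Also,

$$\gamma v\xi+\frac\omega2\xi^2\ge-\frac{(\gamma v)^2}{2\omega}\ge-\frac{\omega\rho^2}{8}.$$

Thus (4) is at least $\omega\rho^2/4-\omega\rho^2/8$, as required for (b).

In the remaining cases, either some $P_j$ is not coherent, or all three are coherent and two have different values. If $P_j$ is coherent, has value $\mu_j$, and starts in row $v_j$, completing a square shows that its weight is at least

$$\frac\omega3(\lambda-\mu_j)^2-\frac{3(\gamma_jv_j)^2}{4\omega}\ \ge\ \frac\omega3(\lambda-\mu_j)^2-12\omega\rho^2R^2.$$

The two arcs of level $i$ together weigh at least $-\omega\rho^2R^2$. A portion that is not coherent weighs at least $\omega Q^2\rho^2/24$. Two coherent portions with different values have $|\mu_j-\mu_{j'}|\ge Q\rho$, so their square terms sum to at least $\omega Q^2\rho^2/6$. In either case, the weight of $P$ is at least

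$$\omega\rho^2\Bigl(\frac{Q^2}{24}-37R^2\Bigr)\ge\frac{\omega\rho^2}{8}.$$

This completes the induction. ■

In particular, every path through $A_k(0)$ has nonnegative weight. Its weight is zero exactly when it is coherent with value $\lambda$.

**Theorem 4.** *Consider networks with one period and all transit times equal to one. The following statements hold both for TCSP-ZWT with $D=1$ and for TCSP-AWT with $D=2$, even if only one value $d^*(y)$ is required.*

*(a) Under ETH, no algorithm runs in time $n^{o(\log n)}\,T^{o(1)}\,\ell^{O(1)}$.*

*(b) Under SETH, no algorithm runs in time $n^{o(\log n)}\,T^{1-\varepsilon}\,\ell^{O(1)}$ for any fixed $\varepsilon>0$.*

*Proof.* Fix $q$, and take a $q$-CNF formula with $\nu$ variables and no repeated clauses. Put $k=\lceil\sqrt\nu\rceil$, pad the formula to $k^2$ variables, and divide the variables into $k$ groups of size $k$. A digit of level $j$ encodes an assignment to group $j$.

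For each occurrence of a literal, take a copy of $A_k(0)$ with row $0$ as entrance and exit. At the level of that literal's variable, delete the arcs whose digits falsify it. Put the copies for each clause in parallel, identifying their entrances and identifying their exits. Put the clauses in series. The result is an acyclic graph $\Gamma$ from a vertex $s$ to a vertex $y$.

By Lemma 8, all $s$–$y$ paths have nonnegative weight. A path of weight zero exists exactly when $\lambda$ is the value of the digit sequence of a satisfying assignment. All such values are integers in $[0,Q^k)$.

All $s$–$y$ paths have the same number $\eta$ of arcs and the same coefficient $\kappa>0$ of $\lambda^2$. Each arc $e$ occupies a fixed position $j_e\in\{0,\dots,\eta-1\}$ on these paths. Write its weight as

$$w_e(\lambda)=w_{e0}+w_{e1}\lambda+w_{e2}\lambda^2.$$

*Zero waiting.* Set $T=2Q^k+\eta$. Add a cycle $(s,s',s)$ with $c(s,s',u)=2\kappa(u+1)$ and $c(s',s,u)=0$. On $\Gamma$, put

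$$c(e,u)=2w_{e0}+w_{e1}(u-j_e)+\Lambda,$$

where the common integer $\Lambda$ makes all lengths nonnegative on $[0,T]$. A feasible path to $y$ goes around the cycle $\lambda$ times, for some $0\le\lambda\le Q^k$, and then crosses $\Gamma$. The rounds have total length

$$\sum_{j<\lambda}2\kappa(2j+1)=2\kappa\lambda^2.$$

Each arc $e$ used in $\Gamma$ is entered at time $2\lambda+j_e$. The total length is therefore $\eta\Lambda$ plus twice the weight, at $\lambda$, of the path through $\Gamma$. Hence $d^*(y)=\eta\Lambda$ if and only if the formula is satisfiable.

*Arbitrary waiting.* Use $\Gamma$ alone, with $T=Q^k+\eta$. Choose an integer $\Lambda\ge1$ that bounds every $|w_e(u-j_e)|$ for $0\le u\le T$, and put $\Lambda'=2\eta\Lambda$. Give each arc the length $w_e(u-j_e)+\Lambda$. Add $\Lambda'(T-u)$ on the arcs in the first position and $\Lambda'u$ on the arcs in the last position.

If a path waits for a total of $w$ units after leaving $s$ and before its last departure, these additions sum to $\Lambda'(T+\eta-1+w)$. Let

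$$\theta=\eta\Lambda+\Lambda'(T+\eta-1).$$

For $w\ge1$, the length exceeds $\theta$. For $w=0$, it equals $\theta$ plus the weight of the path at its starting time $\lambda\in[0,Q^k]$. Hence $d^*(y)=\theta$ if and only if the formula is satisfiable.

The formula has $k^{O(q)}$ clauses. For fixed $q$, both networks can thus be built in time $2^{O(k)}$, with

$$n=2^{\Theta(k)},\qquad \ell=O(k^2),\qquad T=2^{k^2+O(k\log k)}=2^{(1+o(1))\nu}.$$

An algorithm as in (a) would decide 3-SAT in time $2^{o(\nu)}$. An algorithm as in (b), where we may assume $\varepsilon<1$, would decide $q$-SAT in time $2^{(1-\varepsilon+o(1))\nu}$ for every fixed $q$. These contradict ETH and SETH, respectively. ■

## 7. CONCLUSIONS

For piecewise constant transit times and piecewise polynomial lengths, the factor $T$ in the bounds of [3] can be replaced by the number of periods, a factor quasi-polynomial in $n$, $B$, and $D$, and a polynomial in the bit length. By Theorem 4(b), under SETH, any polynomial saving in $T$ rules out a dependence of $n^{o(\log n)}$ on the number of vertices.

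Two questions remain open. Our lower bounds use unit transit times, so they do not exclude an algorithm that is quasi-polynomial in $n$ but polynomial in $B$. Also, we have not tried to minimize the work per change point. Updating the canonical walks instead of recomputing them might reduce it considerably.
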